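# Approximating the positive semidefinite Grothendieck problem on local instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAX-CUT maximizes a sum of squares of two-variable linear forms over the hypercube, and can be approximated within 0.878. With arbitrary forms, the best constant is $2/\pi$. We determine the rate of descent from one to the other. For forms in $k$ variables, the integrality gap of the standard semidefinite relaxation is $2/\pi+\Theta(\log k/k)$. A stronger relaxation does better: we achieve $2/\pi+(\log k)^{3/2-o(1)}/k$ and show that $2/\pi+C(\log k)^{3/2}/k$ is Unique Games-hard. For matrices with $k$ nonzero entries per row, we locate the threshold at $2/\pi+\tilde\Theta(1/k)$.

## 1 Introduction

The positive semidefinite (PSD) Grothendieck problem takes a matrix $A\succeq0$ of order $n$ and asks for
$$\max_{x\in\{\pm1\}^n}x^\top Ax.$$
The objective is a sum of squares of linear forms. MAX-CUT is the case in which every form is a multiple of some $x_i-x_j$.

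The usual algorithm replaces signs by unit vectors, solves the resulting semidefinite program (SDP), and cuts the vectors with a random hyperplane. Its ratio is about 0.878 for MAX-CUT (Goemans and Williamson, 1995) and $2/\pi$ in general (Nesterov, 1998). Any constant above $2/\pi$ is hard to achieve. Khot and Naor (2009) proved this by reduction from Unique Games, and Briët, Regev and Saket (2017) proved NP-hardness.

This leaves room for sub-constant gains. Briët, de Oliveira Filho and Vallentin (2010) showed that rounding vectors of dimension $r$ gains $\Omega(1/r)$; see also Hildebrand (2021). Frostig and Wang (2014) reduced the dimension of an optimal solution to $\sqrt{2n}$, and so gained $\Omega(1/\sqrt n)$.

That gain fades as $n$ grows, whereas the gain on MAX-CUT does not. We ask what lies between. *What is the best ratio when $n$ is unbounded but each form involves only $k$ variables, or each variable interacts with only $k$ others?* In particular, does the rate $1/\sqrt n$ have a local version $1/\sqrt k$?

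Applying the bound of Briët et al. (2010) to one form at a time gains $\Omega(1/k)$. We know of no better algorithm, and of no earlier hardness bound in terms of $k$. Raghavendra (2008) identifies an optimal relaxation for each constraint satisfaction problem, but gives no rate. The closest line of work is on bounded-degree MAX-CUT (Trevisan, 2001; Feige, Karpinski and Langberg, 2002; Hsieh and Kothari, 2022), where Buhai et al. (2026) recently gave optimal algorithms and hardness results. Our result on sparse matrices is a counterpart of that work at the constant $2/\pi$.

Our answer rests on two observations. First, a form on which rounding gains little must cancel about $\log k$ terms of the Taylor series of $\arcsin$. This forces it to use nearly equal vectors with large opposite coefficients, and the hyperplane sometimes separates them. Second, the required distance between those vectors is of order $1/\log k$ in general, but $1/\sqrt{\log k}$ if they come from a distribution on signs. This difference separates the two relaxations.

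### 1.1 Formal setup and main result

**Notation.** A correlation matrix is a PSD matrix with unit diagonal. We write $f[S]$ for the entrywise application of $f$, and $S^{\circ m}$ for the entrywise power. Logarithms are natural, and implied constants are absolute.

We say that $A$ has *width* $k$ if $A=\sum_a w_aw_a^\top$ and each $w_a$ has at most $k$ nonzero entries. This is the factor width of Boman et al. (2005). We say that $A\succeq0$ is *$k$-sparse* if each row has at most $k$ nonzero entries.

The *standard relaxation* maximizes $\operatorname{tr}(AS)$ over correlation matrices $S$. The *local relaxation* also requires every $k\times k$ principal submatrix of $S$ to equal $\mathbb E\,xx^\top$ for some distribution on $\{\pm1\}^k$. It is an SDP of size $n^{O(k)}$. In both cases, hyperplane rounding returns a sign vector of expected value $\frac2\pi\operatorname{tr}(A\arcsin[S])$.

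**Theorem 1.** *Rounding an optimal solution of the standard relaxation achieves the ratio*
$$\frac2\pi\Big(1+\frac{\log k}{120k}\Big)$$
*whenever $A$ has width $k$ or is $k$-sparse. The integrality gap on instances of width $k$ is $2/\pi+\Theta(\log k/k)$.*

**Theorem 2.** *Let $k$ be a sufficiently large constant. On instances of width $k$, rounding the local relaxation achieves the first ratio below, and achieving the second is Unique Games-hard:*
$$\frac2\pi+\frac{c\log^{3/2}k}{k\log\log k},\qquad\qquad \frac2\pi+\frac{C\log^{3/2}k}{k}.$$
*Here $c,C>0$ are absolute constants.*

**Theorem 3.** *There is an absolute constant $C$ such that, for every sufficiently large constant $k$, achieving $2/\pi+C\log^5k/k$ on $k$-sparse instances is Unique Games-hard under randomized reductions.*

A proof of the Unique Games Conjecture of Khot (2002) has been announced (OpenAI, 2026). Granting it, both hardness results become NP-hardness, the second under randomized reductions.

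Sections 2 and 3 analyze rounding from the two relaxations. Section 4 constructs the integrality gap, and Section 5 adapts that construction to prove hardness.

## 2 Rounding short forms

Write $\arcsin t=\sum_{m\text{ odd}}c_mt^m$. The bound $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$ gives $c_m\ge\frac12m^{-3/2}$.

Fix a $k\times k$ correlation matrix $S$, the Gram matrix of unit vectors $v_i\in\mathbb R^k$. Fix $w$ with $w^\top Sw=1$, and put
$$\lambda_m=w^\top S^{\circ m}w=\Big\|\sum_iw_iv_i^{\otimes m}\Big\|^2,\qquad \delta=w^\top(\arcsin[S]-S)w=\sum_{m\ge3\text{ odd}}c_m\lambda_m.$$
Since $\arcsin[S]-S\succeq0$, a lower bound $\delta\ge\delta_0$ for all such $w$ means that $\arcsin[S]\succeq(1+\delta_0)S$. Summing over the forms of an instance of width $k$ then gives the ratio $\frac2\pi(1+\delta_0)$.

Let $u=\sum_iw_iv_i$, a unit vector, and let $t_i=\langle u,v_i\rangle$. We record two elementary bounds. For every vector $h$ and odd $m\ge3$,
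$$\Big|\sum_iw_i\langle h,v_i\rangle^m\Big|\le\|h\|^m\sqrt{\lambda_m}\le\|h\|^m m^{3/4}\sqrt{2\delta}.\tag{1}$$
Also, $\sum_iw_it_iv_iv_i^\top$ has trace $1$, rank at most $k$, and squared Frobenius norm at most $\lambda_3$. Hence
$$\delta\ge\lambda_3/6\ge1/(6k).\tag{2}$$
Vybíral (2020) bounds Schur products from below in this way. We improve (2) by testing against an oscillating function.

**Lemma 4.** *We have $\delta\ge\log k/(120k)$.*

*Proof.* Let $B=\frac14\log k$. By (2) we may assume $B\ge5$. We may also assume $\delta\le k^{-1/2}/8$. Expanding the sine and using (1),
$$\sum_iw_i\sin(Bt_i)\ge B-Be^B\sqrt{2\delta}\ge B/2.$$

For $J\ge B^2$ and a unit vector $v$, let $\psi_v(y)=(J/\pi)^{k/4}e^{-J\|y-v\|^2/2}$. Then $\psi_v^2$ is the density of $N(v,I/2J)$, and $\langle\psi_v,\psi_{v'}\rangle^2=e^{J(\langle v,v'\rangle-1)}$. The operator
$$Z=\sum_iw_i(\psi_{v_i}\otimes\psi_{v_i}-\psi_{-v_i}\otimes\psi_{-v_i})$$
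on $L_2(\mathbb R^k)$ has rank at most $2k$, and
$$\|Z\|_F^2=4\sum_{m\text{ odd}}e^{-J}\frac{J^m}{m!}\lambda_m.$$
Let $M$ be multiplication by $\sin(B\langle u,y\rangle)$, an operator of norm $1$. Then
$$\sqrt{2k}\,\|Z\|_F\ge\operatorname{tr}(MZ)=2e^{-B^2/4J}\sum_iw_i\sin(Bt_i)\ge e^{-1/4}B.$$
Consequently $\sum_{m\text{ odd}}e^{-J}J^m\lambda_m/m!\ge B^2/(14k)$.

Integrate this against $J^{-3/2}\,dJ$ over $[B^2,\infty)$. The right side gives $B/(7k)$. The term $m=1$ gives at most $e^{-B^2}/B\le1/(kB)$. For $m\ge3$, the coefficient of $\lambda_m$ is at most
$$\frac{\Gamma(m-\frac12)}{m!}\le\frac1{m\sqrt{m-1}}\le3c_m,$$
by log-convexity of $\Gamma$. Therefore $3\delta\ge(B/7-1/B)/k\ge B/(10k)$. ∎

### 2.1 Sparse problem instances

A sparse PSD matrix need not have small width, but duality supplies a substitute. Discard the zero rows of $A$. Let $S$ be optimal for the standard relaxation. Let $D\succeq A$ be an optimal dual solution, so that $D$ is diagonal and $\operatorname{tr}D=\operatorname{tr}(AS)$.

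The matrix $A'=AD^{-1}A$ has width $k$, since it is a nonnegative combination of outer products of rows of $A$. The eigenvalues of $D^{-1/2}AD^{-1/2}$ lie in $[0,1]$, where $t\ge t^2\ge2t-1$. Hence
$$A\succeq A'\succeq2A-D.$$
The second inequality gives $\operatorname{tr}(A'S)\ge\operatorname{tr}(AS)$. The first says that every sign vector does at least as well on $A$ as on $A'$. Applying Lemma 4 to $A'$ completes the algorithmic part of Theorem 1.

## 3 Rounding from local distributions

The algorithmic part of Theorem 2 follows from the next lemma.

**Lemma 5.** *If $S=\mathbb E\,xx^\top$ for a distribution on $\{\pm1\}^k$ and $k$ is large, then*
$$\delta=\Omega\Big(\frac{\log^{3/2}k}{k\log\log k}\Big).$$

We take the vectors $v_i$ to be sign-valued functions on a finite probability space $\Omega$, with $\langle f,g\rangle=\mathbb E fg$. Give $v_i$ the weight $w_i/2$ and $-v_i$ the weight $-w_i/2$, and merge equal functions. This produces a set $X$ of at most $2k$ functions, with weights $w_x$. The tensor $\sum_xw_xx^{\otimes m}$ is unchanged for odd $m$ and vanishes for even $m$. Equip $X$ with the metric $d(x,y)=\Pr[x\ne y]$.

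We express $\delta$ through random partitions, as for the Mondrian kernel (Balog et al., 2016). Draw independent points $\omega_1,\omega_2,\ldots\in\Omega$, which we call *cuts*. Let $\mathcal P_m$ partition $X$ into *cells* according to the values at the first $m$ cuts. For a cell $C$, let $w(C)$ be its total weight and $x_C$ its first element in a fixed order.

Two functions share a cell with probability $((1+\langle x,y\rangle)/2)^m$, so
$$E_m:=\mathbb E\sum_{C\in\mathcal P_m}w(C)^2=\sum_{j\text{ odd}}\binom mj2^{-m}\lambda_j.$$
Using $\sum_{m\ge j}\binom mj2^{-m}=2$ and (2), we get
$$\sum_{m\ge\log_2k}m^{-3/2}E_m\le4\delta+2/k\le16\delta.\tag{3}$$

We also need to know how fast cells shrink. Suppose $x$ lies in the cell $C$, and let $C'$ be its cell after $M$ more cuts. A union bound gives $\Pr[\operatorname{diam}C'>\rho]\le|C|^2e^{-M\rho}$. Thus, conditionally on the earlier cuts,
$$\big(\mathbb E\,(\operatorname{diam}C')^2\big)^{1/2}\le3\log(2|C|)/M.\tag{4}$$

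**Lemma 6.** *Let $k$ be large, $\Lambda\ge\log_2k$ and $\|h\|_\infty\le\Lambda$. Suppose that $\Phi$ and all its derivatives are bounded by $1$ on an interval containing every $\langle h,x\rangle$, $x\in X$. Then*
$$\Big|\sum_xw_x\Phi(\langle h,x\rangle)\Big|^2=O\big(k\delta\sqrt\Lambda\log\Lambda\big).$$

*Proof.* The function $\phi(x)=\Phi(\langle h,x\rangle)$ is $2\Lambda$-Lipschitz for $d$. We approximate it by polynomials on cells that have many points for their diameter. Such cells are few, and the remaining cells shrink quickly.

Put $\ell=\log\Lambda$ and $p(C)=\lceil15\Lambda\operatorname{diam}C+\ell\rceil$. Call $C$ *crowded* if $|C|\ge\Lambda^{4p(C)}$. Let $M=\lceil360\Lambda\ell\rceil$ and $r_*=\lceil\log_2\Lambda\rceil$. At each time $rM$, for $r=1,\ldots,r_*$, *freeze* every crowded cell that is not inside a cell frozen earlier. Write $m_*=r_*M=\Theta(\Lambda\ell^2)$.

On a frozen cell $C$, split $\phi=P_C+g$, where
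$$P_C(x)=\sum_{j=0}^{p(C)}\frac{\Phi^{(j)}(\langle h,x_C\rangle)}{j!}\langle h,x-x_C\rangle^j.$$
Outside the frozen cells put $g=\phi$. On $C$ we have $|\langle h,x-x_C\rangle|\le2p/15$, where $p=p(C)$. So the Taylor remainder is at most $1$, and its derivative is at most $(2e/15)^p\le1/\Lambda$. Thus $|g|\le1$ everywhere, and $g$ is $2$-Lipschitz on each frozen cell. We bound the expected contributions of the polynomials and of $g$ separately.

*The polynomials.* Fix $r$ and $j$, and let $C$ be frozen at time $rM$. For $x\in C$, the power $\langle h,x-x_C\rangle^j$ is the conditional expectation of
$$\prod_{i=1}^jh(\omega_{rM+i})\,(x-x_C)(\omega_{rM+i}).$$
This product vanishes unless $x$ disagrees with $x_C$ at all $j$ cuts. Those $x$ form at most one cell of $\mathcal P_{rM+j}$, and there the product is a constant of modulus at most $(2\Lambda)^j$.

At most $2k\Lambda^{-2j-2\ell}$ frozen cells have $p(C)\ge j$. By Cauchy–Schwarz, the pair $(r,j)$ contributes at most
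$$\frac{(2\Lambda)^j}{j!}\sqrt{2k}\,\Lambda^{-j-\ell}\sqrt{E_{rM+j}}.$$
Only pairs with $rM+j\le\Lambda^2$ occur, and for them (3) gives $E_{rM+j}\le16\Lambda^3\delta$. The sum over $r$ and $j$ is therefore $O(\sqrt{k\delta})$.

*The unfrozen cells.* Fix $x$, and let $C_r$ be its cell at time $rM$. Let $I_r$ indicate that $x$ is still unfrozen after that time, and put $a_r=\|I_r\operatorname{diam}C_r\|_2$. When $I_r=1$, the cell is not crowded, so
$$\log(2|C_r|)\le60\ell(\Lambda\operatorname{diam}C_r+\ell).$$
Now (4) gives $a_{r+1}\le\frac12(a_r+\ell/\Lambda)$. Hence $a_{r_*}\le2\ell/\Lambda$ and $\|I_{r_*}\log(2|C_{r_*}|)\|_2\le180\ell^2$.

Let $L_x$ be $2$ if $x$ is frozen and $2\Lambda$ otherwise. It bounds the Lipschitz constant of $g$ on $C_{r_*}$, and
$$\|L_x\log(2|C_{r_*}|)\|_2\le2\log(4k)+360\Lambda\ell^2=O(m_*).\tag{5}$$

*The remainder.* By (3), for each $i\ge0$ there is $n_i\in[2\cdot4^im_*,\,4^{i+1}m_*)$ with $E_{n_i}=O(\delta\sqrt{n_i})$. For $C\in\mathcal P_{n_i}$, let $C^+$ be the cell of $\mathcal P_{n_{i-1}}$ containing it. Almost surely all cells eventually become singletons, so
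$$\sum_xw_xg(x)=\sum_{C\in\mathcal P_{n_0}}w(C)g(x_C)+\sum_{i\ge1}\sum_{C\in\mathcal P_{n_i}}w(C)\big(g(x_C)-g(x_{C^+})\big).$$
The first sum has expected modulus at most $\sqrt{2kE_{n_0}}$. For the others, apply (4) from time $m_*$ to time $n_{i-1}$ and use (5). Summing over all $x\in X$ gives
$$\mathbb E\sum_{C\in\mathcal P_{n_i}}\big(g(x_C)-g(x_{C^+})\big)^2=O(k\,16^{-i}).$$
By Cauchy–Schwarz, the $i$th sum contributes $O(\sqrt{k\delta}\,(4^im_*)^{1/4}4^{-i})$. The total is $O(\sqrt{k\delta}\,m_*^{1/4})$, as claimed. ∎

*Proof of Lemma 5.* We may assume $\delta\le k^{-3/4}$. Recall that $u=\sum_xw_xx$ has $\mathbb Eu^2=1$. There is $\mu\ge1/2$ such that
$$q:=\Pr[|u|\ge\mu]\ge1/(8\mu^3),$$
since otherwise integrating the tail would give $\mathbb Eu^2\le3/4$. Put $\sigma=q^{-1}\operatorname{sgn}(u)\mathbf 1\{|u|\ge\mu\}$. Then $\|\sigma\|_1=1$, $\|\sigma\|_2=q^{-1/2}$ and $\langle\sigma,u\rangle\ge\mu$.

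Let $N$ be the largest odd positive integer with $(3/\sqrt q)^N\le k^{1/4}$, or $N=1$ if there is none. Then $N\le\log_2k$ and $N=\Omega(\log k/\log(3/q))$. Let $H(z)=\cos(N\arccos z)$ be the Chebyshev polynomial, and set
$$h=N\sigma,\qquad\Phi(z)=H(z/7N),\qquad\Lambda=q^{-1}\log_2k.$$

We check the hypothesis of Lemma 6 on $[-N,N]$. For complex $|z|\le3/4$ we have $|H(z)|\le e^{2N|\operatorname{Im}z|}$. For $1\le j\le N$, Cauchy's estimate with radius $j/4N$ gives $|H^{(j)}|\le(7N)^j$ on $[-\frac17,\frac17]$. Higher derivatives vanish, so the hypothesis holds.

The polynomial $H$ is odd, $|H'(0)|=N$, and its coefficients have total modulus at most $3^N$. By (1), its nonlinear terms, if any, contribute at most
$$(3/\sqrt q)^N\sqrt{2\delta}\le\sqrt2\,k^{-1/8}$$
to $\sum_xw_x\Phi(\langle h,x\rangle)$. This sum therefore has modulus at least $N\mu/14$. Lemma 6 and $\mu\ge\frac12q^{-1/3}$ give
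$$k\delta=\Omega\Big(\frac{N^2\mu^2}{\sqrt\Lambda\log\Lambda}\Big)=\Omega\Big(\frac{\log^{3/2}k}{\log\log k}\cdot\frac{q^{-1/6}}{\log^3(3/q)}\Big).$$
The last factor is bounded below on $0<q\le1$. ∎

## 4 Integrality gap

Can the standard relaxation match Lemma 5? We show that it cannot, by constructing instances on which Lemma 4 is tight up to a constant factor.

Let $T_t$ be the noise operator, on Gaussian space or on the cube. It multiplies the degree-$m$ part of a function by $t^m$. Following Pisier (1980), we approximate the projection onto degree one by a signed mixture of noise operators. Related mixtures give the gap instances of Khot and O'Donnell (2009). We need most of the weight to lie near $t=0$.

**Lemma 7.** *Let $t_j=(2j-1)/4N$ for $j=1,\ldots,N$. There are rationals $\beta_j$ with $|\beta_j|\le6N/j^2$, $\sum_j\beta_jt_j=1$, and*
$$\Big|\sum_j\beta_jt_j^m\Big|\le\varepsilon:=5N4^{-N}\quad\text{for all odd }m\ge3.$$

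*Proof.* Put $\beta_j=t_j^{-1}\prod_{i\ne j}(1-t_j^2/t_i^2)^{-1}$. Lagrange interpolation in the variable $t^2$ shows that $\sum_j\beta_jt_j^m$ is $1$ for $m=1$ and $0$ for odd $3\le m<2N$. Extending the product to all $i\ge1$ adds only factors in $(0,1)$, so
$$\prod_{i\le N,\,i\ne j}|1-t_j^2/t_i^2|\ge\prod_{i\ge1,\,i\ne j}\Big|1-\frac{(2j-1)^2}{(2i-1)^2}\Big|=\frac{\pi(2j-1)}4.$$
The equality follows by differentiating the product formula for $\cos(\pi z/2)$ at $z=2j-1$. This bounds $\beta_j$, and gives $\sum_j|\beta_j|\le10N$. For $m>2N$, use $t_j\le1/2$. ∎

Let $k$ be large and $N=\lceil\log_2k\rceil$, so that $\varepsilon\le1/k$. Put $k_j=\lfloor k/(6j^{3/2})\rfloor$. Then $\sum_j2k_j\le k$, and
$$\Theta_0:=\sum_j\frac{\beta_j^2}{k_j}=O\Big(\frac{N^2}k\Big),\qquad\sum_j\frac{\beta_j^2t_j}{k_j}=O\Big(\frac Nk\Big),\qquad\sum_j\frac{\beta_j^2\sqrt{t_j}}{k_j}=O\Big(\frac{N^{3/2}}k\Big).\tag{6}$$

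Draw a standard Gaussian $y^0\in\mathbb R^k$. For each $j$, draw $k_j$ *pairs of type $j$*,
$$(y,y')=\Big(t_jy^0+\sqrt{1-t_j^2}\,\xi,\ \ t_jy^0-\sqrt{1-t_j^2}\,\xi\Big),$$
each with a fresh standard Gaussian $\xi$. For an odd function $f$, possibly vector-valued, define
$$Q(f)=\mathbb E\,\Big\|\sum_j\frac{\beta_j}{k_j}\sum_{(y,y')\text{ of type }j}\frac{f(y)+f(y')}2\Big\|^2.\tag{7}$$
Given $y^0$, the pairs are independent and the inner sum has mean $\sum_j\beta_jT_{t_j}f(y^0)$. Writing $f_1$ for the linear part of $f$, we get $Q(f)\ge\|f_1\|^2$. For sign-valued $f$, adding the conditional variance gives
$$Q(f)\le\|f_1\|^2+\varepsilon^2+\sum_j\frac{\beta_j^2}{k_j}\Pr_{\text{type }j}[f(y)\ne f(-y')].\tag{8}$$

The unit-vector solution $f(y)=y/\|y\|$ has $\|f_1\|^2=(\mathbb E\|y\|)^2/k\ge1-1/k$.

Now let $f$ be sign-valued. Write $f_1=\|f_1\|z$, where $z$ is a linear form of unit variance, and put $\alpha=\Pr[f\ne\operatorname{sgn}z]$. Pointwise,
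$$fz\le|z|+2(\alpha-|z|)_+-2\alpha\mathbf 1\{f\ne\operatorname{sgn}z\}.$$
The density of $|z|$ is at most $1$, so
$$\|f_1\|=\mathbb Efz\le\mathbb E\big[|z|+2(\alpha-|z|)_+\big]-2\alpha^2\le\sqrt{2/\pi}-\alpha^2.\tag{9}$$
In particular $\|f_1\|^2\le2/\pi-\alpha^2/2$.

The points $y$ and $-y'$ have correlation $1-2t_j^2$. The probability in (8) is therefore at most $2\alpha+\frac1\pi\arccos(1-2t_j^2)\le2\alpha+t_j$. Using (6),
$$Q(f)\le\frac2\pi-\frac{\alpha^2}2+2\alpha\Theta_0+O\Big(\frac Nk\Big)\le\frac2\pi+2\Theta_0^2+O\Big(\frac Nk\Big)=\frac2\pi+O\Big(\frac{\log k}k\Big).$$

To obtain a finite instance, partition $\mathbb R^k$, up to a null set, into finitely many narrow cones that come in antipodal pairs. Use one variable for each pair of cones, and let $f$ be odd and constant on cones. Then (7) is a finite sum of squares of forms in at most $k$ variables. The bound on sign solutions still holds. For narrow enough cones, the SDP value is at least $1-2/k$. This completes the proof of Theorem 1.

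## 5 Hardness

A Unique Games instance is a bipartite multigraph on $U\cup V$ in which each edge carries a permutation of the label set $[R]$. We reduce from the problem of distinguishing value at least $1-\eta$ (YES) from value at most $\eta$ (NO). The constant $\eta$ will be small in terms of $k$. Vertices are always drawn with probability proportional to degree.

If a vector or function is attached to $v\in V$, a superscript $u$ means that its coordinates are permuted along the sampled edge $uv$. The following decoding step is standard; compare Khot et al. (2007).

**Lemma 8.** *Let $a_v\in\mathbb R^R$ satisfy $\mathbb E\|a_v\|^2\le1$, and put $\bar a_u=\mathbb E_{v\sim u}a_v^u$. Call $u$ bad if $\|\bar a_u\|_\infty>\tau$. In the NO case, the probability $\nu$ of a bad $u$ satisfies $\nu^4\tau^6\le64\eta$.*

*Proof.* Label each bad $u$ by a coordinate at which $|\bar a_u|>\tau$. Give $v$ the list of coordinates at which $|a_v|\ge\tau/2$. The mean list size is at most $4/\tau^2$. Let $p$ be the fraction of edges that carry the label of a bad $u$ into the list of $v$. Cauchy–Schwarz gives $\nu\tau/2\le\sqrt p$. Label each $v$ randomly from its list. By Cauchy–Schwarz again, this satisfies an expected fraction at least $p^2\tau^2/4$ of the edges. ∎

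We use two known facts.

- *Berry–Esseen* (see Chen, Goldstein and Shao, 2011). If the signs $y_i$ are independent and $|\mathbb Ey_i|\le1/2$, then $\langle a,y\rangle$ is close to the normal variable with the same mean and variance. The Kolmogorov distance is $O(\|a\|_\infty/\|a\|_2)$, and the Wasserstein distance is $O(\|a\|_\infty)$.
- *Noise sensitivity* (Peres, 2004). Flipping each bit of a uniform string independently with probability $t$ changes the value of a linear threshold function with probability $O(\sqrt t)$.

*Proof of hardness in Theorem 2.* The variables are the values of odd functions $f_v:\{\pm1\}^R\to\{\pm1\}$, with one variable for each $v$ and each pair $\pm y$.

Draw $u$ and a uniform string $y^0$. Form a pair of type $j$ independently in each coordinate $i$. With probability $t_j$, set $y_i=y_i'=y_i^0$. Otherwise let $y_i=-y_i'$ be a fresh uniform sign. Each pair also draws its own neighbor $v$ of $u$. The objective is (7), with $f_v^u$ in place of $f$. It has width $k$ and can be written down in polynomial time.

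In the YES case, let $f_v$ be the coordinate given by the label of $v$. With probability at least $1-k\eta$, all sampled edges are satisfied. The inner sum in (7) then has conditional mean $\pm1$ given $y^0$. So the optimum is at least $1-k\eta$.

In the NO case, let $\langle a_v,y\rangle$ be the linear part of $f_v$, and take $\tau=1/k$. Conditionally on $u$, inequality (8) holds with $\|\bar a_u\|^2$ in place of $\|f_1\|^2$, and with the probability taken over $v$ as well. The conditional value is thus always at most $2$. It is below $2/\pi$ if $\|\bar a_u\|<1/2$.

Suppose that $u$ is not bad and $\|\bar a_u\|\ge1/2$. Put $z=\langle\bar a_u,y\rangle/\|\bar a_u\|$ and $\alpha=\Pr_{v,y}[f_v^u(y)\ne\operatorname{sgn}z]$. The function in brackets in (9) is $1$-Lipschitz, so Berry–Esseen gives $\|\bar a_u\|\le\sqrt{2/\pi}-\alpha^2+O(\tau)$.

The string $-y'$ is obtained from $y$ by flipping each bit with probability $t_j$. The probability in (8) is therefore at most $2\alpha+O(\sqrt{t_j})$. The calculation of Section 4, now with the third sum in (6), bounds the conditional value by $2/\pi+O(N^{3/2}/k)$. It remains to choose $\eta\le1/k^2$ so that $\nu\le1/k$. ∎

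### 5.1 Sparse problem instances

We prove Theorem 3 by sampling, starting from the degree reduction of Trevisan (2001). A uniform deviation bound would lose $1/\sqrt k$. To avoid that loss, we show that the objective falls quadratically as a solution moves away from a low-dimensional subspace.

Let $s$ be a large integer, and apply Lemma 7 with $N=\lceil\log_2s\rceil$. Put $\tau=1/s$ and $q=C_1N$, where $C_1$ is a large absolute integer. Let $L_j=8N\lceil N/j^2\rceil$. Then $\sum_jL_j=O(N^2)$ and $\sum_j\beta_j^2/L_j\le8$.

**The test.** A *slot* is a triple $(v,\pm y,\kappa)$ with $\kappa\in[K\deg v]$, where $K$ is a large constant depending on $s$ and $R$. Let $m$ be the number of slots. A *table* is a real function $f_v(y,\kappa)$ that is odd in $y$, with norm $\|f\|^2=\mathbb Ef^2$.

Draw $u$ and a uniform string $y$. A *block* draws a neighbor $v$ and, for each $j$, a group of $L_j$ copies $y_{j,l}$ of $y$. Independently for each group and each coordinate, it flips that coordinate in a uniformly random set of exactly $L_j(1-t_j)/2$ copies. This number is an integer. With independent uniform $\kappa_{j,l}$, the value of the block is
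$$Z=\sum_j\frac{\beta_j}{L_j}\sum_{l=1}^{L_j}f_v^u(y_{j,l},\kappa_{j,l}).$$
A *test* $b(f)$ is the average of $q$ blocks that are independent given $(u,y)$. It is a linear functional that makes $L=q\sum_jL_j=O(N^3)$ reads, each of a uniformly distributed slot. By Minkowski's inequality, $\mathbb E\,b(f)^2\le(10N)^2\|f\|^2$.

Decompose a table orthogonally as $f_v(y,\kappa)=\langle a_v,y\rangle+e_v(y,\kappa)$. The linear parts range over a subspace of dimension $|V|R$. Each group averages to exactly $t_jy$, so the linear part contributes exactly $\langle a_v^u,y\rangle$ to $Z$.

**Lemma 9.** *In the NO case, if $\eta$ is small enough in terms of $s$, then every table of norm $1$ satisfies*
$$\mathbb E|b(f)|\le\sqrt{2/\pi}-\tfrac16\|e\|^2+O(1/s).$$

*Proof.* Write $Z=\langle a_v^u,y\rangle+\zeta+\xi$, where $\zeta=\sum_j\beta_jT_{t_j}(\mathbb E_\kappa e_v^u)(y)$ and $\xi$ is centered given $(u,y,v)$. Lemma 7 gives $\mathbb E|\zeta|\le\varepsilon\le1/s$. We may therefore drop $\zeta$ from every block.

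Given $y$, two copies in group $j$ have correlation $-1/(L_j-1)$ in each coordinate, independently across coordinates. Expanding in the biased Fourier basis shows that a function takes values on them whose correlation is at most $1/(L_j-1)$. Hence the variance of a group sum is at most twice the sum of the individual variances.

Put $z=\langle\bar a_u,y\rangle$, and let $W$ be the variance of $Z-\zeta$ given $(u,y)$. Jensen's inequality gives $\langle a,y\rangle^2\le4T_{1/2}(\langle a,\cdot\rangle^2)(y)$ for every $a$. Therefore
$$W\le4T_{1/2}\phi_0+2\sum_j\frac{\beta_j^2}{L_j}T_{t_j}\phi_1,\qquad\phi_0=\mathbb E_v\langle a_v^u-\bar a_u,\cdot\rangle^2,\quad\phi_1=\mathbb E_{v,\kappa}(e_v^u)^2.\tag{10}$$
Let $\Delta_u=\mathbb E_y(\phi_0+\phi_1)$. Then $\mathbb E_yW\le16\Delta_u$, and
$$\mathbb E\Delta_u=1-\mathbb E\|\bar a_u\|^2\ge\|e\|^2.$$
Given $(u,y)$, the expected modulus of the test is at most $\sqrt{z^2+W/q}$. With $\gamma=1/\sqrt{2\pi}$, we claim that every $u$ that is not bad satisfies
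$$\mathbb E_y\sqrt{z^2+W/q}\le\gamma(1+\|\bar a_u\|^2)+\tfrac\gamma2\Delta_u+O(\tau).\tag{11}$$

If $\|\bar a_u\|<1/4$, the left side is at most $\frac14+4\sqrt{\Delta_u/q}\le\frac38+32\Delta_u/q$, and (11) follows. Otherwise, use
$$\sqrt{z^2+W/q}\le|z|+\tau+\frac W{2q(|z|+\tau)}.$$
Berry–Esseen gives $\mathbb E|z|\le2\gamma\|\bar a_u\|+O(\tau)\le\gamma(1+\|\bar a_u\|^2)+O(\tau)$. It also gives $\Pr[|z|\le r]=O(r+\tau)$ when $y$ is a $t$-correlated copy of any fixed string and $0\le t\le1/2$. Integrating in $r$,
$$T_t\big[(|z|+\tau)^{-1}\big]=O(\log(1/\tau))=O(N)\quad\text{pointwise}.$$
Since $T_t$ is self-adjoint, (10) yields $\mathbb E_y[W/(|z|+\tau)]=O(N\Delta_u)$. Taking $C_1$ large proves (11).

By Cauchy–Schwarz, bad vertices contribute at most $10N\sqrt\nu$. Lemma 8 makes this at most $1/s$ for small $\eta$. Averaging (11) now gives $\mathbb E|b(f)|\le2\gamma-\frac\gamma2\mathbb E\Delta_u+O(1/s)$, and $\gamma/2>1/6$. ∎

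**The instance.** Take $K$ divisible by $L$, and sample $n=sm/L$ independent tests $b_1,\ldots,b_n$. Identify each test with a table through the inner product. Let $A_{il}=\langle b_i,b_l\rangle/n^2$. Then $A\succeq0$, and
$$\max_{x\in\{\pm1\}^n}x^\top Ax=\max_{\|f\|=1}\Big(\frac1n\sum_i|b_i(f)|\Big)^2.\tag{12}$$

Delete each test that has a slot read by at least $2s$ other tests. Deletion cannot increase (12), and it leaves a $2sL$-sparse matrix. By the Chernoff bound, a given test is deleted with probability at most $Le^{-s/3}$.

In the YES case, let $f_v$ be the coordinate given by the label of $v$. A test whose $q$ edges are satisfied has $|b(f)|=1$. The expected fraction of tests that are deleted or use an unsatisfied edge is at most $q\eta+Le^{-s/3}\le1/s$. With probability $0.9$, the optimum is at least $1-O(1/s)$.

In the NO case, let $\epsilon_i$ be independent uniform signs and put $G=\frac2n\sum_i\epsilon_ib_i$. We use symmetrization and then the contraction principle in the form given by Meir and Zhang (2003). That form says that removing a $1$-Lipschitz function from each term of a Rademacher sum cannot decrease the expected supremum, even with an arbitrary additive offset. It gives
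$$\mathbb E\sup_{\|f\|\le1}\Big[\frac1n\sum_i|b_i(f)|-\mathbb E|b(f)|-\frac{\|e\|^2}6\Big]\le\mathbb E\sup_{\|f\|\le1}\Big[\langle G,f\rangle-\frac{\|e\|^2}6\Big]\le\mathbb E\|G_{\rm lin}\|+\frac32\mathbb E\|G\|^2,$$
where $G_{\rm lin}$ is the linear part of $G$.

Summing over an orthonormal basis of the linear parts gives $\mathbb E\|G_{\rm lin}\|^2\le400N^2|V|R/n$. This is at most $1/s^2$ for large $K$. Two reads of one test hit the same slot with probability at most $1/K$, so
$$\mathbb E\|b\|^2\le m\,(8/q+100N^2/K)\le9m/q$$
for large $K$. Hence $\mathbb E\|G\|^2\le36L/(qs)=O(N^2/s)$.

The first supremum is nonnegative, as $f=0$ shows. By Markov's inequality it is $O(N^2/s)$ with probability $0.9$. Lemma 9 then bounds (12) by $2/\pi+O(N^2/s)$.

Given $k$, choose the largest $s$ with $2sL\le k$. Then $s=\Theta(k/\log^3k)$, so $N^2/s=O(\log^5k/k)$. This proves Theorem 3.

## 6 Concluding remarks

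The gain over $2/\pi$ on local instances is $1/k$ up to logarithms. Under the Unique Games assumption, no algorithm can turn the $1/\sqrt n$ gain from rank reduction into a local gain of $1/\sqrt k$. For forms in $k$ variables we also found the power of the logarithm: it is $1$ for the standard relaxation and $3/2$ for the best polynomial-time algorithm. Ordinary hyperplane rounding attains both exponents.

Two gaps remain. A factor $\log\log k$ separates the bounds in Theorem 2, and for sparse matrices the power of the logarithm lies between $1$ and $5$. It would also be useful to know whether triangle inequalities alone suffice in Lemma 5, since that would make the running time polynomial in $k$ as well.
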